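\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\E}{\mathrm E}
\newcommand{\En}{\mathcal E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Regularity of the Path of Power Fr\'echet Means\\ in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power means of a compactly supported distribution on a Hadamard space form a curve, indexed by the exponent $p>1$ and ending at the Chebyshev centre. We determine how irregular this curve can be. In the time $\log(p-1)$, its energy and its quadratic variation are at most $CR^2$, where $R$ is the Chebyshev radius and $C$ is an absolute constant. Conversely, every curve on a half-line with finite energy and quadratic variation is followed, with error $O(\sqrt{\log p/p})$, by the power means of a distribution on the product of the ambient space with a line. For samples of $n$ points, the greatest length of the path from the Fr\'echet mean to the Chebyshev centre has order $R\sqrt{\log\log n}$, and this order occurs in the plane. For a planar distribution the length can be infinite. If small balls of radius $s$ centred in the support have mass at least a constant times $s^\alpha$, the $p$-mean lies within $(1+o(1))R\sqrt{\alpha\log p/p}$ of the Chebyshev centre, and for $\alpha\ge1$ the constant is optimal.
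\end{abstract}

\section{Introduction}

A power mean of order $p$ of a probability measure $\mu$ on a metric space $(\X,\rho)$ is a point
\begin{equation}\label{eq:def}
\m_p\in\argmin_{x\in\X}F_p(x),\qquad F_p(x):=\int\rho(x,y)^p\,\mu(\mathrm dy).
\end{equation}
The case $p=2$ is the mean of \citet{Frechet}, and $p=1$ gives the geometric median. For $p=\infty$ one minimizes the largest distance to the support. The minimizer $\m_\infty$ is the Chebyshev centre, and the minimum $R$ is the Chebyshev radius.

\citet{ABM} prove a strong law that is uniform over compact, dominated classes of losses with unique population means, and on that basis they propose the whole path of centres as a summary of $\mu$. For compactly supported measures on Heine--Borel spaces, their Proposition~5.1 shows that the power means approach the Chebyshev centres as $p\to\infty$, and their final section asks for rates in this limit. In their explicit example, two atoms on a segment, the path is monotone. We ask which curves can occur in general, and hence how far their qualitative limit can be strengthened.

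Our upper bounds concern compactly supported measures on Hadamard spaces, where $\m_p$ is unique for every $p>1$. These spaces include Hilbert and hyperbolic spaces, positive definite matrices with the affine-invariant metric, and the tree space of \citet{BHV}. Local compactness is not needed. The lower bounds already hold in $\R^2$ or $\R^3$.

The answer involves two functionals of the curve $t\mapsto\m_{1+e^t}$, its energy and its quadratic variation. Theorem~\ref{upper} bounds both by an absolute constant times $R^2$. Theorem~\ref{realize} shows that every curve $[0,\infty)\to\Y$ for which both are finite is followed by the power means of a measure on $\Y\times\R$, with an error exponentially small in $t$. Together they characterize the limits of time-shifted power-mean paths (Corollary~\ref{iff}). Theorem~\ref{length} identifies $R\sqrt{\log\log n}$ as the order of the longest path between $p=2$ and $p=\infty$ for $n$ observations. Corollary~\ref{examples} shows that the Chebyshev centre may be approached along a path of infinite length, and that the power means of a bounded sample in $\R^3$ can nearly fill a square. Theorem~\ref{rate} gives the rate in the Chebyshev limit under a lower mass bound of exponent $\alpha$, with the best constant when $\alpha\ge1$.

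The upper bound rests on a differential inequality (Lemma~\ref{diffineq}): the centre can move only if the typical distance to the observations that dominate $F_p$ increases, up to an integrable error. The lower bound places pairs of atoms above and below the prescribed curve, so that successive pairs take control as $p$ grows.

Section~\ref{SSPaths} sets up the notation, and Section~\ref{SSMain} states the main results. The upper bound is proved in Section~\ref{SSUpper}, and the construction and its consequences occupy Section~\ref{SSLower}. Section~\ref{SSRate} treats the Chebyshev limit, Section~\ref{SSTrees} gives an example on rooted trees, and Section~\ref{SSDisc} lists what remains open.

\subsection{Literature Review}

For a fixed exponent, existence and uniqueness of power means on manifolds are studied by \citet{Afsari}. The variance inequality for $p=2$ in Hadamard spaces can be found in \citet{Sturm}. \citet{Schotz} extends it to losses with concave derivative, including $1<p\le2$, and \citet{Schotz26} treats weighted power means under upper curvature bounds. Our fixed-exponent estimates, Lemma~\ref{first} and \eqref{eq:strong}, are of this known type, and we prove them only for completeness.

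Letting $p\to\infty$ in best $L^p$ approximation is known as P\'olya's algorithm. For affine subspaces of $\R^n$, convergence is due to \citet{Descloux}, and the rate $O(1/p)$, with a constant depending on the problem, to \citet{EH}. Convex sets are considered by \citet{MNQ}. \citet{OHara} proves that the power means of a Euclidean body converge to its Chebyshev centre. For powers of the hyperbolic cosine of the distance, \citet{Elezi} bounds the number of exponents that can share one centre. We know of no earlier dimension-free bound on the variation of the path, and of no description of the curves it can follow.

Two themes from optimization are related. The complexity of regularization paths is studied by \citet{MY}, among others. Bounding the length of a central path by a squared speed in logarithmic time is familiar from interior-point methods \citep{NT}. There the length is measured in the metric of a barrier, whereas here it is measured in the sample space.

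\section{Power-Mean Paths}\label{SSPaths}

A Hadamard space is a complete geodesic space whose triangles are at least as thin as their Euclidean comparison triangles. In particular, every geodesic $(x_t)_{t\in[0,1]}$ satisfies
\begin{equation}\label{eq:cat}
\rho(x_t,y)^2\le(1-t)\rho(x_0,y)^2+t\rho(x_1,y)^2-t(1-t)\rho(x_0,x_1)^2 .
\end{equation}
Unless stated otherwise, $\X$ is a Hadamard space and $\mu$ is a compactly supported probability measure that is not a point mass. We write $\|\cdot\|_s$ for the norm of $L^s(\mu)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A sample may contain repeated points, and its means are those of its empirical measure. Products carry the $\ell^2$ metric.

By Euclidean comparison, $F_p$ is uniformly convex on bounded sets for $1<p<\infty$, so $\m_p$ exists and is unique. The centre $\m_\infty$ also exists and is unique, and projection onto a closed convex set is $1$-Lipschitz \citep[Propositions II.2.7 and II.2.4]{BH}. Hence every $\m_p$ lies in the closed ball of radius $R$ about $\m_\infty$. Put
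\[
a_p:=\rho(\m_p,\cdot),\qquad r_p:=\|a_p\|_p .
\]
Then $a_p\le2R$ on the support, and $r_p$ is positive, non-decreasing in $p$, and at most $R$.

\begin{definition}
The \emph{power-mean path} of $\mu$ is $\Gamma_\mu(t):=\m_{1+e^t}$, $t\in\R$. The \emph{energy} and the \emph{quadratic variation} of a curve $\gamma$ on an interval are
\[
\En(\gamma):=\sup\sum_i\frac{\rho(\gamma(t_{i-1}),\gamma(t_i))^2}{t_i-t_{i-1}},\qquad
\Q(\gamma):=\sup\sum_i\rho(\gamma(t_{i-1}),\gamma(t_i))^2,
\]
where the suprema run over all finite increasing sequences of times.
\end{definition}

Thus $\Q$ is the variation in Wiener's sense, with no restriction on the mesh. The energy is finite exactly when $\gamma$ is locally absolutely continuous with square-integrable metric speed $|\dot\gamma|$, and then $\En(\gamma)=\int|\dot\gamma|^2$. For the metric speed, see \citet[Section 1.1]{AGS}.

We record the first-order condition for \eqref{eq:def}, with the convention $0^0=1$.

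\begin{lemma}\label{first}
Let $2\le p<\infty$ and $x\in\X$, and write $a=a_p$, $b=\rho(x,\cdot)$, $\delta=\rho(\m_p,x)$. Then
\begin{gather}
\int a^{p-2}(b^2-a^2-\delta^2)\dd\mu\ge0,\qquad \int a^{p-1}(b-a)\dd\mu\ge0,\label{eq:first}\\
\|b\|_p^2\ge r_p^2\Bigl(1+\frac{\delta^2}{V_p}\Bigr),\qquad\text{where }V_p:=\frac{\int a^p\dd\mu}{\int a^{p-2}\dd\mu}\le R^2.\label{eq:var}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:cat} and minimality, $\int\{a^2+t(b^2-a^2)-t(1-t)\delta^2\}^{p/2}\dd\mu\ge\int a^p\dd\mu$ for $t\in[0,1]$. Differentiating at $t=0$ gives the first inequality. The second follows because $\delta\ge|b-a|$ implies $b^2-a^2-\delta^2\le2a(b-a)$. H\"older's inequality gives $\int a^{p-2}b^2\dd\mu\le r_p^{p-2}\|b\|_p^2$, which turns the first inequality into the lower bound on $\|b\|_p$. Taking $x=\m_\infty$ in the first inequality shows that $V_p\le R^2$.
\end{proof}

\section{Main Results}\label{SSMain}

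The first theorem holds with the same constant for all spaces and all measures.

\begin{theorem}[Regularity]\label{upper}
Let $\mu$ be a compactly supported probability measure on a Hadamard space, with Chebyshev radius $R$. Then
\[
\En(\Gamma_\mu)+\Q(\Gamma_\mu)\le CR^2 .
\]
\end{theorem}

The converse needs no curvature condition. The assumption on $\Y$ serves only to give completeness and the existence of means.

\begin{theorem}[Realization]\label{realize}
Let $\Y$ be a Hadamard space or a metric space with the Heine--Borel property. Let $\gamma:[0,\infty)\to\Y$ satisfy $\En(\gamma)+\Q(\gamma)\le\Theta^2$, where $0<\Theta<\infty$. There is a probability measure $\mu$ on $\Y\times\R$, with compact support within distance $C\Theta$ of $(\gamma(0),0)$, such that for all $p\ge2$ every $p$-mean satisfies
\begin{equation}\label{eq:shadow}
\rho\bigl(\m_p,(\gamma(\log(p-1)),0)\bigr)\le C\Theta\sqrt{\frac{\log p}{p}} .
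\end{equation}
Moreover, for each $n$ there is a sample of $n$ points of the support whose means satisfy \eqref{eq:shadow} for $2\le p\le c\log n$.
\end{theorem}

The two theorems fit together as follows.

\begin{corollary}\label{iff}
For a curve $\gamma:[0,\infty)\to\Y$ in a Hadamard space, the following are equivalent.
\begin{enumerate}
\item[(a)] $\En(\gamma)+\Q(\gamma)<\infty$.
\item[(b)] There are compactly supported probability measures $\mu_j$ on $\Y\times\R$ with bounded Chebyshev radii, and real numbers $T_j$, such that $\Gamma_{\mu_j}(T_j+t)\to(\gamma(t),0)$ uniformly in $t\ge0$.
\end{enumerate}
The infimum of the possible bounds on the radii in (b) lies between two absolute multiples of $(\En(\gamma)+\Q(\gamma))^{1/2}$.
\end{corollary}
\begin{proof}
Both functionals are suprema of continuous functions of finitely many values of the curve, so they are lower semicontinuous under pointwise convergence. Thus Theorem~\ref{upper} gives (a) from (b). For the converse, apply Theorem~\ref{realize} to $t\mapsto\gamma((t-j)_+)$ and take $T_j=j$. The same two arguments give the bounds on the radii.
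\end{proof}

Finite energy on a half-line does not imply finite length. For a sample the length is finite, and its largest possible order can be found exactly.

\begin{theorem}[Length]\label{length}
For every sample of $n\ge16$ points in a Hadamard space, the path $(\m_p)_{p\ge2}$ has length at most $CR\sqrt{\log\log n}$. For every sufficiently large $n$ there is a sample of $n$ points in $\R^2$, with $R>0$, for which this length is at least $cR\sqrt{\log\log n}$.
\end{theorem}

The next statement shows in two ways that the exponent $2$ in Theorem~\ref{upper} is optimal.

\begin{corollary}\label{examples}
\begin{enumerate}
\item[(i)] Some compactly supported probability measure on $\R^2$ satisfies $\sum_{j\ge0}|\Gamma_\mu(j+1)-\Gamma_\mu(j)|^s=\infty$ for every $0<s<2$. In particular, its path has infinite length.
\item[(ii)] In the setting of Theorem~\ref{upper}, the set $\{\m_p:1<p<\infty\}$ is covered by at most $1+C\varepsilon^{-2}$ closed balls of radius $\varepsilon R$. Conversely, for every $\varepsilon>0$ there is a finite sample in $\R^3$ with $R\le C$ whose power means come within $\varepsilon$ of every point of $[0,1]^2\times\{0\}$.
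\end{enumerate}
\end{corollary}

\begin{remark}
The extra factor $\R$ in Theorem~\ref{realize} cannot be dropped, because (i) is impossible on the line. There, if $Y$ denotes the identity function, the first-order condition reads $\|(\m_p-Y)_+\|_{p-1}=\|(Y-\m_p)_+\|_{p-1}=:\zeta_p\in(0,2R]$. If $2\le p<q$ and $\delta=\m_q-\m_p\ge0$, then $(\m_q-Y)_+\ge(1+\delta/(2R))(\m_p-Y)_+$ on the support. The case $\delta<0$ is symmetric, so $\zeta_q\ge(1+|\delta|/(2R))\zeta_p$. Multiplying along a partition shows that $(\m_p)_{p\ge2}$ has finite length.
\end{remark}

\section{Energy Estimates and Proof of Theorem \ref{upper}}\label{SSUpper}

We first deal with bounded exponents. We then bound the squared speed at large exponents by a derivative plus an error term, and finally show that the error is integrable.

\subsection{Bounded Exponents}

Adding the first inequality of \eqref{eq:first} for two exponents $p,q\ge2$ gives
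\begin{equation}\label{eq:sym}
\rho(\m_p,\m_q)^2\int(a_p^{p-2}+a_q^{q-2})\dd\mu\le\int(a_q^2-a_p^2)(a_p^{p-2}-a_q^{q-2})\dd\mu .
\end{equation}

\begin{lemma}\label{bounded}
The restriction of $\Gamma_\mu$ to $(-\infty,0]$ has energy and quadratic variation at most $16R^2$. On $[2,\infty)$, the map $p\mapsto\m_p$ is $4R$-Lipschitz.
\end{lemma}
\begin{proof}
Rescale so that $2R=1$, and write $\delta=\rho(\m_p,\m_q)$.

Let $1<p<q\le2$. The function $|z|^q-\frac{q-1}{2}|z|^2$ is convex on the Euclidean unit disc. Comparison along the geodesic from $\m_q$ to $\m_p$, together with the minimality of $\m_q$, therefore yields
\begin{equation}\label{eq:strong}
\tfrac{q-1}{2}\delta^2\le F_q(\m_p)-F_q(\m_q).
\end{equation}
Put $\omega(p):=p-\int a_p^p\log a_p\dd\mu\in[1,3]$. For $u\in[0,1]$ and $s\ge1$ we have $0\le\partial_s^2u^s\le1$. Using $F_p(\m_p)\le F_p(\m_q)$ and then Taylor's formula in the exponent,
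\[
\tfrac{q-1}{2}\delta^2\le\{F_q(\m_p)-F_p(\m_p)\}+\{F_p(\m_q)-F_q(\m_q)\}\le(q-p)\{\omega(q)-\omega(p)\}.
\]
If $\Delta=\log(q-1)-\log(p-1)$, then $(q-p)/(q-1)=1-e^{-\Delta}\le\min(1,\Delta)$. Hence $\delta^2\le2\min(1,\Delta)\{\omega(q)-\omega(p)\}$, and summation proves the first claim.

Now let $2\le p<q\le p+\frac12$, $a=a_p$ and $b=a_q$. The integrand on the right of \eqref{eq:sym} is non-positive where $b\le a$. Where $b>a$, it is at most
\[
2\delta b\,(b^{p-2}-b^{q-2})\le2\delta(q-p)\,b^{1/2}|\log b|\,b^{q-2}\le2\delta(q-p)\,b^{q-2}.
\]
Thus $\delta\le2(q-p)$, which gives the second claim.
\end{proof}

\subsection{A Differential Inequality}

For $p\ge4$, let $\E$ denote expectation under the probability measure $(a_p/r_p)^p\mu$, for which $a_p>0$ almost surely. Define
\[
w_p:=\exp(\E\log a_p),\qquad\sigma_p^2:=\E\log^2(a_p/w_p).
\]
Since $\E(r_p/a_p)^p\le1$, Jensen's inequality gives $r_p\le w_p\le\|a_p\|_\infty\le2R$. We write $|\dot\m_p|$ for the metric speed with respect to $p$.

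\begin{lemma}\label{diffineq}
The functions $r_p$ and $w_p$ are locally Lipschitz on $[4,\infty)$. For almost every $p\ge4$,
\begin{equation}\label{eq:diffineq}
\frac{p\,r_p'}{r_p}=\log\frac{w_p}{r_p},\qquad
p\,|\dot\m_p|^2\le2(w_p^2)'+\frac{16}{p}\,w_p^2\min(1,\sigma_p^2).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{bounded}, $p\mapsto a_p(y)$ is $4R$-Lipschitz for each $y$. By Fubini's theorem, for almost every $p$ the speed $|\dot\m_p|$ exists and $a':=\partial_pa_p$ exists $\mu$-almost everywhere, with $|a'|\le|\dot\m_p|$. The functions $u^{p-2}$, $u^p$ and $u^p\log u$ are continuously differentiable in $(u,p)\in[0,2R]\times[4,\infty)$. This gives the Lipschitz claim and, by dominated convergence, justifies differentiation under the integrals below.

Fix such a $p>4$ and set
\[
a=a_p,\qquad \ell=\log a,\qquad \xi=a'/a,\qquad H=-\E[\ell\xi],\qquad M=|\dot\m_p|\,(\E a^{-2})^{1/2}.
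\]
Since $q\mapsto\int a_q^p\dd\mu$ is minimal at $q=p$, we have $\E\xi=0$. It follows that
\begin{equation}\label{eq:derivs}
(p\log r_p)'=\E\ell=\log w_p,\qquad(\log w_p)'=\sigma_p^2-pH .
\end{equation}
The first of these is the identity in \eqref{eq:diffineq}. Dividing \eqref{eq:sym} by $2r_p^p(q-p)^2$ and letting $q\to p$ gives $M^2\le H-(p-2)\E\xi^2$. Therefore
\[
0\le\operatorname{Var}\bigl(\ell+(p-2)\xi\bigr)=\sigma_p^2-2(p-2)H+(p-2)^2\E\xi^2\le\sigma_p^2-(p-2)(H+M^2),
\]
and \eqref{eq:derivs} yields
\begin{equation}\label{eq:HM}
(\log w_p)'\ge(p-2)M^2-2H .
\end{equation}

We bound $H$ in two ways. As $\E\xi=0$ and $\E\xi^2\le M^2$, the Cauchy--Schwarz inequality gives $H\le\sigma_pM$. Next, take $z=(\E a^{-2})^{-1/2}$ and use $|\log u|\le(u+u^{-1})/2$:
\[
H=-\E[\xi\log(a/z)]\le|\dot\m_p|\,\E\frac{|\log(a/z)|}{a}\le\frac{|\dot\m_p|}{2}\Bigl(\frac1z+z\,\E a^{-2}\Bigr)=M .
\]
Hence $2H\le\frac p4M^2+\frac4p\min(1,\sigma_p^2)$. Since $p-2\ge p/2$, \eqref{eq:HM} implies
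\[
(\log w_p)'\ge\tfrac p4M^2-\tfrac4p\min(1,\sigma_p^2).
\]
Multiply by $4w_p^2$, and note that $w_pM\ge|\dot\m_p|$ by Jensen's inequality.
\end{proof}

\subsection{Controlling the Error Term}

When $r_p$ is comparable with $R$, the variance $\sigma_p^2$ is controlled by the growth of $r_p$. More work is needed when $F_p$ is dominated by a very small mass far from the centre. In that case we compare $a_p$ with the fixed function $a_2$.

\begin{lemma}\label{error}
Let $I(S):=\int_S^\infty w_p^2\min(1,\sigma_p^2)\,p^{-1}\dd p$. Then $I(4)\le CR^2$. If $S\ge4$ and $r_S\ge R/e$, then $I(S)\le C(R^2-r_S^2+R^2/S)$.
\end{lemma}
\begin{proof}
Write $\log_\pm$ for the positive and negative parts of the logarithm. Because $\log_+^2u\le u$ and $s(u-1)_+\le u^s$ for $s\ge1$, every non-negative $Y$ with $\E Y^s\le1$ satisfies
\begin{equation}\label{eq:moment}
\E\log_+^2Y\le s^{-2},\qquad\E(Y-1)_+\le s^{-1}.
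\end{equation}
Fix $p\ge4$ at which \eqref{eq:diffineq} holds, and write $a=a_p$, $r=r_p$ and $B:=(\E a^p)^{1/p}=\|a\|_{2p}^2/r$. Then $w_p\le B\le2R$, and \eqref{eq:moment} applies with $s=p$ to both $a/B$ and $r/a$.

\emph{Step 1: the case $B\le64r$.} Let $u=\log(a/r)$. Then $\E u_-^2\le p^{-2}$ and $u_+\le\min(u_+,\log64)+\log_+(a/B)$. Therefore
\[
\sigma_p^2\le\E u^2\le C(\E u_++p^{-2})\le C(\E u+p^{-1}).
\]
Since $\E u=pr_p'/r$ and $w_p\le64r$, we obtain
\begin{equation}\label{eq:near}
w_p^2\sigma_p^2\le C\{p(r_p^2)'+R^2/p\}.
\end{equation}
If $r_S\ge R/e$, this applies for almost every $p\ge S$, which proves the second claim.

\emph{Step 2: an upper bound for $B$.} Let $b=a_2$. By \eqref{eq:var} with exponent $2$, we have $\rho(\m_2,\m_p)\le\|a\|_2\le r$, so $|a-b|\le r$. Define
\[
L_s:=\|b\|_s,\qquad\eta_p:=L_{p/2}/L_p\le1,\qquad A_p:=L_p/\eta_p .
\]
The number $\log A_p$ is the slope of the convex function $s\mapsto\log\int b^s\dd\mu$ between $p/2$ and $p$. Hence $A_p$ is non-decreasing, $A_p\le2R$, and $\int b^p\dd\mu\ge A_p\int b^{p-1}\dd\mu$. By H\"older's inequality,
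\[
rL_p^{p-1}\ge\int ab^{p-1}\dd\mu\ge\int(b-r)b^{p-1}\dd\mu\ge L_p^p(1-r/A_p).
\]
Thus $r\le L_p\le(1+\eta_p)r$. Also $\|a\|_{2p}\le L_{2p}+r\le(1+\eta_{2p})L_{2p}$, so
\begin{equation}\label{eq:B}
B\le(1+\eta_{2p})^2(1+\eta_p)A_{2p}\le8A_{2p}.
\end{equation}

\emph{Step 3: the lower tail of $a$.} Put $\beta:=r^2/L_{p/2}\ge A_p/(1+\eta_p)^2$ and $\eta:=r/\beta\le2\eta_p$. Consider
\[
X:=a/\beta,\qquad Z:=\beta b/a^2,\qquad U:=(1-b/a)_+ .
\]
The choice of $\beta$ gives $\E Z^{p/2}\le1$. The second inequality in \eqref{eq:first} says that $\E(b/a-1)\ge0$. Where $b>a$, we have $b/a-1\le r/a\le rb/a^2=\eta Z$. Consequently
\[
\E U\le\E(b/a-1)_+\le\eta\,\E Z\le\eta .
\]
Since $XZ=b/a$, we have $1\le U+XZ$. This implies both $(1-X)_+\le U+(Z-1)_+$ and $X^{-1}\le Z+(U/\eta)(r/a)$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality,
\[
\E(1-X)_+\le\eta+2/p,\qquad\E X^{-1/2}\le\E Z^{1/2}+\{\E(U/\eta)\,\E(r/a)\}^{1/2}\le2 .
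\]
As $\log_-^4x\le C(1-x)_+x^{-1/2}$ for $x>0$, one more use of Cauchy--Schwarz gives
\begin{equation}\label{eq:lowtail}
\E\log_-^2X\le C(\eta_p+1/p)^{1/2}.
\end{equation}

\emph{Step 4: integration.} We distinguish three cases.

If $A_{2p}>2A_p$, then \eqref{eq:B} gives $w_p^2\le C(A_{2p}^2-A_p^2)$.

If $A_{2p}\le2A_p$ and $\eta_p>1/2$, then $B\le16A_p\le32L_p\le64r$, so \eqref{eq:near} holds.

Suppose finally that $A_{2p}\le2A_p$ and $\eta_p\le1/2$. We have
\[
|\log X|\le\log_-X+\log_+(a/B)+\log_+(B/\beta),
\]
and $\log_+(B/\beta)\le\log(A_{2p}/A_p)+2\eta_{2p}+3\eta_p$ by \eqref{eq:B}. Moreover $\eta_{2p}^2=\eta_pA_p/A_{2p}\le\eta_p$. Since $\sigma_p^2\le\E\log^2X$ and $w_p\le16A_p$, \eqref{eq:moment} and \eqref{eq:lowtail} yield
\[
w_p^2\sigma_p^2\le CA_p^2\{\log(A_{2p}/A_p)+\eta_p^{1/2}+p^{-1/2}\}.
\]
Here $A_p^2\eta_p^{1/2}=A_p^{3/2}L_p^{1/2}\le CR^{3/2}(L_p^{1/2}-L_{p/2}^{1/2})$, because $\eta_p\le1/2$.

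In all three cases,
\[
w_p^2\min(1,\sigma_p^2)\le C\bigl\{(A_{2p}^2-A_p^2)+R^{3/2}(L_p^{1/2}-L_{p/2}^{1/2})+p(r_p^2)'+R^2p^{-1/2}\bigr\}.
\]
A non-negative non-decreasing function $f$ satisfies $\int_4^\infty\{f(2p)-f(p)\}p^{-1}\dd p\le(\log2)\sup f$. Each of the four terms therefore contributes at most $CR^2$ to $I(4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
A point mass has a constant path, so we exclude that case. The energy of $\Gamma_\mu$ on $[0,\infty)$ is $\int_2^\infty(p-1)|\dot\m_p|^2\dd p$. Lemma~\ref{bounded} covers $p\le4$, and Lemmas~\ref{diffineq} and~\ref{error} cover $p\ge4$. Hence $\En(\Gamma_\mu)\le CR^2$.

For the quadratic variation we may insert the time $0$ into any partition, at the cost of a factor $2$. Negative times are covered by Lemma~\ref{bounded}. Steps of duration at most $2$ contribute at most $2\En(\Gamma_\mu)$ in total. Every remaining step joins exponents with $q\ge2p\ge4$, and it suffices to show for these that
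\begin{equation}\label{eq:long}
\delta^2:=\rho(\m_p,\m_q)^2\le625\,(r_q^2-r_p^2).
\end{equation}
Integrating the triangle inequality gives $\delta\le r_p+r_q$, which implies \eqref{eq:long} if $r_q\ge2r_p$. Otherwise $\|a_p\|_{2p}\le r_q+\delta\le5r_p$. By log-convexity of moments, $V_p\le\|a_p\|_{2p}^4/r_p^2\le625r_p^2$. Now \eqref{eq:var} with $x=\m_q$ gives $r_q^2\ge\|a_q\|_p^2\ge r_p^2+\delta^2/625$.
\end{proof}

\section{The Construction and Proofs of Theorems \ref{realize} and \ref{length}}\label{SSLower}

Two equal atoms at $(y,\pm h)$ pull the mean towards $(y,0)$. We use a sequence of such pairs with increasing heights and, as in Laplace's method, choose their masses by a Legendre transform. The following lemma shows that bounded heights suffice.

\begin{lemma}\label{heights}
Suppose $\En(\gamma)+\Q(\gamma)\le1$, and put $y_p:=\gamma(\log p)$ for $p\ge1$. There are an absolute constant $C_0$ and a non-decreasing function $v:[1,\infty)\to[0,C_0]$ with $v(1)=0$ such that
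\[
\frac p2\,\rho(y_p,y_s)^2\le D(p,s):=\int_s^p\{v(u)-v(s)\}\dd u\qquad\text{for all }p,s\ge1 .
\]
\end{lemma}
\begin{proof}
Extend $|\dot\gamma|$ by zero to $\R$, and let $f(t)$ be the supremum of its averages over intervals containing $t$. The Hardy--Littlewood maximal inequality \citep[Chapter I]{Stein} states that $\int f^2\le C\int|\dot\gamma|^2$. Let $Q(t):=\Q(\gamma|_{[0,t]})$, so that $\rho(\gamma(t),\gamma(t'))^2\le|Q(t)-Q(t')|$. Define
\[
v(p):=5\,Q(\log p)+5\int_0^{\log p}f(t)^2\dd t .
\]
This function is non-decreasing, vanishes at $1$, and is bounded by an absolute constant.

Given $p\ne s$, set $l:=\min(1,|\log(p/s)|)$, and let $p'$ be the point between $p$ and $s$ with $|\log(p'/p)|=l$. Put $\rho_1=\rho(y_p,y_{p'})$ and $\rho_2=\rho(y_{p'},y_s)$. Note that $\rho_2=0$ unless $l=1$. Between $\log p$ and $\log p'$ we have $f\ge\rho_1/l$. So, for $u$ between $p$ and $p'$,
\[
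|v(u)-v(s)|=|v(u)-v(p')|+|v(p')-v(s)|\ge5\,|\log(u/p')|\,\frac{\rho_1^2}{l^2}+5\rho_2^2 .
\]
For either order of $p$ and $s$, the number $D(p,s)$ is the integral of $|v(u)-v(s)|$ over the interval between them. Restrict this integral to $u$ between $p$ and $p'$, where $u\ge p/e$, and use $\log u$ as the variable. This gives
\[
D(p,s)\ge\frac{5p}{e}\Bigl(\frac{\rho_1^2}{2}+\rho_2^2\Bigr)\ge\frac{5p}{3e}(\rho_1+\rho_2)^2\ge\frac p2\,\rho(y_p,y_s)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{realize}]
Rescale so that $\Theta=1$. Take $v$ from Lemma~\ref{heights} and let $g(p):=\int_1^pv$. For integers $k\ge1$ define
\[
h_k:=e^{v(k)},\qquad z_k^\pm:=(y_k,\pm h_k),\qquad\theta_k:=k^{-2}e^{g(k)-kv(k)} .
\]
Then $1\le h_k\le e^{C_0}$, $\theta_1=1$, and $k^{-2}e^{-C_0k}\le\theta_k\le k^{-2}$. Moreover
\begin{equation}\label{eq:legendre}
\theta_kh_k^p=k^{-2}e^{g(p)-D(p,k)} .
\end{equation}
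Since $\Q(\gamma)\le1$, the sequence $(y_k)$ is Cauchy and stays within distance $1$ of $\gamma(0)$. The points $z_k^\pm$ therefore have compact closure, within distance $C$ of $(\gamma(0),0)$.

Fix $p\ge2$ and put $j=\lfloor p\rfloor$. We prove \eqref{eq:shadow} for every finite measure $\nu=\sum_k(\nu_k^+\delta_{z_k^+}+\nu_k^-\delta_{z_k^-})$ such that
\begin{equation}\label{eq:masses}
0\le\nu_k^\pm\le4\theta_k\ \text{ for all }k,\qquad\nu_j^\pm\ge\theta_j/2 .
\end{equation}
Let $F_p$ be its objective function; normalization does not affect the minimizers. By $h_k\ge1$, \eqref{eq:legendre} and Lemma~\ref{heights},
\[
F_p(y_p,0)\le8\sum_k\theta_kh_k^p\exp\Bigl\{\frac p2\rho(y_p,y_k)^2\Bigr\}\le8e^{g(p)}\sum_kk^{-2}\le16e^{g(p)} .
\]
Now let $x$ be a point at distance $d$ from $(y_j,0)$. The average of its squared distances to $z_j^+$ and $z_j^-$ is $h_j^2+d^2$. Convexity of $u\mapsto u^{p/2}$, \eqref{eq:legendre} and $D(p,j)\le C_0$ give
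\[
F_p(x)\ge\theta_j(h_j^2+d^2)^{p/2}\ge p^{-2}e^{g(p)-C_0}(1+d^2/h_j^2)^{p/2}.
\]
If $x$ is a minimizer, it follows that
\[
d^2\le h_j^2\{(16e^{C_0}p^2)^{2/p}-1\}\le C\,\frac{\log p}{p}.
\]
Finally, $\En(\gamma)\le1$ implies $\rho(y_j,y_{p-1})^2\le\log(j/(p-1))\le2/p$. This proves \eqref{eq:shadow} for $\nu$.

The choice $\nu_k^\pm=\theta_k$ satisfies \eqref{eq:masses} for every $p$, and we let $\mu$ be its normalization. For the sample, take $\lfloor n\theta_k/4\rfloor$ copies of each of $z_k^+$ and $z_k^-$. This uses fewer than $n$ points, and we complete the sample with copies of $z_1^+$. Four times its empirical measure satisfies \eqref{eq:masses} whenever $n\theta_j\ge4$. Since $\theta_j/4\ge e^{-(C_0+3)j}$, this holds for $p\le(\log n)/(C_0+3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{length}]
For the upper bound we may assume $R>0$. Put $P=\max(4,\log n)$. By Theorem~\ref{upper} and the Cauchy--Schwarz inequality, the length over $2\le p\le P$ is at most $CR\sqrt{\log P}$.

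Every atom has mass at least $1/n$, so $R\le\|a_p\|_\infty\le n^{1/p}r_p$. Hence
\[
n^{-1/p}R\le r_p\le w_p\le n^{1/p}R .
\]
For $S\ge P$ we thus have $r_S\ge R/e$. Integrating \eqref{eq:diffineq} and using the second part of Lemma~\ref{error},
\[
\int_S^\infty p\,|\dot\m_p|^2\dd p\le2(R^2-r_S^2)+16\,I(S)\le CR^2\,\frac{\log n}{S}.
\]
The length over $[S,2S]$ is therefore at most $CR\sqrt{(\log n)/S}$. Summing over $S=2^kP$, $k\ge0$, adds only $CR$.

For the lower bound, let $T$ be the largest integer with $1+e^T\le c\log n$, where $c$ comes from Theorem~\ref{realize}. Then $T\sim\log\log n$. Let $\gamma:[0,\infty)\to\R$ take the values $0$ and $T^{-1/2}$ alternately at the times $0,1,\dots,T$, be linear between them, and be constant afterwards. Its energy is $1$. Its quadratic variation is at most the product of its oscillation and its length, which is also $1$. Theorem~\ref{realize} provides $n$ points in $\R^2$ with $R\le C$. The errors in \eqref{eq:shadow} at the exponents $1+e^j$ have a bounded sum, so the path has length at least $\sqrt T-C$. For large $n$ this proves the claim, and in particular $R>0$.
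\end{proof}

\begin{proof}[Proof of Corollary~\ref{examples}]
(i) Let $\varepsilon_j=(j+2)^{-1/2}/\log(j+2)$, and let $\gamma$ interpolate the values $\gamma(j)=(-1)^j\varepsilon_j$ linearly. Then $\En(\gamma)\le4\sum\varepsilon_j^2<\infty$. In any partition, the steps of duration at most $1$ contribute at most $\En(\gamma)$ to the quadratic variation. Longer steps start in distinct intervals $[j,j+1)$ and contribute at most $4\varepsilon_j^2$ each. So $\Q(\gamma)<\infty$, and Theorem~\ref{realize} applies. Its errors decay exponentially in $j$, whereas $\sum\varepsilon_j^s=\infty$ for $s<2$.

(ii) Suppose that $N$ power means are at mutual distances greater than $\varepsilon R$, where $R>0$. Ordering them by exponent gives $(N-1)\varepsilon^2R^2\le\Q(\Gamma_\mu)\le CR^2$. A maximal such family provides the cover.

For the converse, recall that Hilbert's curve maps $[0,1]$ onto $[0,1]^2$ and is H\"older continuous of order $1/2$. Extend it by constants and average it over short windows. This gives a Lipschitz curve on $[0,1]$, uniformly within $\varepsilon/2$ of Hilbert's curve and with no larger H\"older constant, so its quadratic variation is at most $C$. Let $\gamma$ traverse it during $[T,2T]$, by an affine change of time, and be constant before and after. For large $T$ we have $\En(\gamma)\le1$, and the error in \eqref{eq:shadow} is at most $\varepsilon/2$ for $p\ge1+e^T$. Now use the sample of Theorem~\ref{realize} with $c\log n\ge1+e^{2T}$.
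\end{proof}

\section{Rates in the Chebyshev Limit}\label{SSRate}

Compact support alone gives no rate, even in the plane. Indeed, every non-increasing $1$-Lipschitz curve $\gamma:[0,\infty)\to[0,1]$ has $\En(\gamma)+\Q(\gamma)\le2$, however slowly it converges, and Theorem~\ref{realize} applies to it. A lower bound on the mass of balls restores a rate.

\begin{theorem}\label{rate}
Let $\mu$ be a compactly supported probability measure on a Hadamard space, with $R>0$. Suppose there are $\kappa,\alpha>0$ such that every ball of radius $s\le R$ centred in the support has mass at least $\kappa s^\alpha$. Then
\[
\limsup_{p\to\infty}\sqrt{\frac{p}{\log p}}\;\rho(\m_p,\m_\infty)\le R\sqrt\alpha .
\]
For every $\alpha\ge1$, equality holds for some measure on $\R^2$ that satisfies the assumption.
\end{theorem}
\begin{proof}
Let $p\ge2$ and $\delta=\rho(\m_p,\m_\infty)$. Apply \eqref{eq:cat} to the geodesic from $\m_\infty$ to $\m_p$, maximize over the support, and let $t\to0$. This gives $\|a_p\|_\infty^2\ge R^2+\delta^2$. On the other hand, \eqref{eq:var} with $x=\m_\infty$ gives $R^2\ge r_p^2(1+\delta^2/R^2)$. Combining the two,
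\begin{equation}\label{eq:ratio}
1+\delta^2/R^2\le\|a_p\|_\infty/r_p .
\end{equation}
Integrating $a_p^p$ over the ball of radius $R/p$ about a support point farthest from $\m_p$ shows that
\[
r_p\ge(1-1/p)\,\|a_p\|_\infty\,(\kappa R^\alpha p^{-\alpha})^{1/p}.
\]
The right side of \eqref{eq:ratio} is therefore at most $1+(\alpha\log p+O(1))/p$, which proves the upper bound.

Now fix $\alpha\ge1$. For a sequence $p_j\uparrow\infty$ put $s_j=\sqrt{\alpha\log p_j/p_j}$ and $\theta_j=1/\log p_j$. Let $p_j$ grow so fast that $s_j\le1/2$ is decreasing, $\theta_j\ge s_j^\alpha$, and $\sum_{i>j}\theta_i\le p_j^{-\alpha}$. Let $\mu_0$ have density $(1-|u|)^{\alpha-1}$ on the segment $\{(u,0):|u|\le1\}$. Add an atom of mass $\theta_j$ at each of the points $(\pm(1-s_j^2)^{1/2},s_j)$, and normalize to obtain $\mu$. Then $\m_\infty=0$ and $R=1$.

Before normalization, a ball of radius $s\le1$ centred on the segment has mass at least $s^\alpha/\alpha$. A ball centred at an atom of the $j$th pair has mass at least $\theta_j\ge(s/4)^\alpha$ if $s\le4s_j$. If $s>4s_j$, it contains the ball of radius $s/2$ about an endpoint of the segment. So the mass assumption holds.

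By symmetry, $\m_p$ lies on the vertical axis. Fix $\varepsilon\in(0,1)$, and take $p=p_j$ and $\tau=(1-\varepsilon)s_j$. The derivative $\partial_\tau F_p(0,\tau)$ is a positive multiple of
\[
\tau\int\Bigl(1-\frac{1-u^2}{1+\tau^2}\Bigr)^{p/2-1}\mu_0(\mathrm du)
+2\sum_i\theta_i(\tau-s_i)\Bigl(1-\frac{2\tau s_i}{1+\tau^2}\Bigr)^{p/2-1}.
\]
Since $(1-u^2)/(1+\tau^2)\ge(1-|u|)/2$, the first term is $O(s_jp^{-\alpha})$. The terms with $i>j$ sum to at most $2s_jp^{-\alpha}$, and those with $i<j$ are negative. The term $i=j$ equals $-s_jp^{-\alpha(1-\varepsilon)+o(1)}$. Hence the derivative is negative for large $j$, and convexity gives $|\m_{p_j}|\ge(1-\varepsilon)s_j$. As $\varepsilon$ is arbitrary, equality follows.
\end{proof}

For a sample of $n$ points, \eqref{eq:ratio} also gives $\rho(\m_p,\m_\infty)\le R\sqrt{n^{1/p}-1}$ for all $p\ge2$.

\section{Application to Rooted Trees}\label{SSTrees}

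Let $\mathcal T_k$ be the cone of ultrametrics on $k$ labelled leaves, with the path metric induced by its inclusion in $\R^{\binom k2}$. The interiors of its maximal cells correspond to rooted binary topologies. \citet[Section 7]{ABM} point out that the stratum containing the mean tree can depend on the exponent. Theorem~\ref{realize} shows how strong this dependence can be.

\begin{proposition}
For each $k\ge3$ there is a compactly supported probability measure on $\mathcal T_k$ with the following property. For every rooted binary topology, there are arbitrarily large $p$ at which all $p$-means have that topology.
\end{proposition}
\begin{proof}
Let $\mathcal U$ be the set of real vectors $(d_{ij})$ that satisfy the ultrametric inequalities, without the condition $d_{ij}\ge0$. It is invariant under adding multiples of the all-ones vector $\mathbf 1$. With path metrics it is therefore a product $\Y\times\R$, where $\Y=\mathcal U\cap\mathbf1^\perp$ is a finite polyhedral fan and so has the Heine--Borel property. Choose the origin of the second factor so that $(0,0)$ represents the star tree $\mathbf 1$.

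Pick a unit vector in the interior of each maximal cone of $\Y$, and let $u_0,u_1,\dots$ run through these vectors periodically. Let $\gamma$ move linearly from the apex at time $2j$ to $\varepsilon u_j/(j+1)$ at time $2j+1$, and back to the apex at time $2j+2$. As in the proof of Corollary~\ref{examples}(i), $\En(\gamma)+\Q(\gamma)\le C\varepsilon^2$. Take $\mu$ from Theorem~\ref{realize}.

The support of $\mu$, and hence all its means in $\mathcal U$, lie within $C\varepsilon$ of $\mathbf1$. Distances in $\mathcal T_k$ are at least those in $\mathcal U$, with equality on the ball of radius $1/2$ about $\mathbf 1$. For small $\varepsilon$ the means in the two spaces are therefore the same. At $p=1+e^{2j+1}$ the error in \eqref{eq:shadow} is exponentially small in $j$, while $\gamma(2j+1)$ is at distance of order $1/j$ from the complement of its open cone. For large $j$, every $p$-mean thus has the topology of $u_j$.
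\end{proof}

\section{Discussion and Open Problems}\label{SSDisc}

For compactly supported data in a Hadamard space, the power means can be summarized to accuracy $\varepsilon R$ by $O(\varepsilon^{-2})$ representatives, whatever the dimension and the sample size, and this order is necessary in the worst case. Our examples use atoms with very unequal masses. They do not settle how long the path is for a typical sample from a regular density, or whether the uniform distribution on a convex body can have a path of infinite length.

Theorems~\ref{realize} and~\ref{length} concern $p\ge2$. As $p\downarrow1$ we prove only the bounds of Theorem~\ref{upper}, and we do not claim that they are sharp there. It would also be of interest to know which other families of increasingly convex losses have paths of bounded quadratic variation.

\end{document}
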